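\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Unbounded Components in the Zero Sets of Chi-Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

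\begin{abstract}
The zero set of a chi-field with $k$ degrees of freedom on $\R^m$ consists of the common zeros of $k$ independent copies of a Gaussian field. Let this field be smooth, centered and stationary, with covariance $O(|x|^{-\alpha})$, and assume either that it is isotropic and $\alpha>0$, or that $\alpha>m$. We prove that the zero set has almost surely an unbounded connected component as soon as its dimension $m-k$ is at least two, whatever its codimension. The Bargmann--Fock field and monochromatic random waves are included. If in addition the spectral measure dominates a positive continuous density, the unbounded component is unique and its intermediate Betti numbers are infinite. The proof combines a cup product on a large torus, which forces long paths avoiding the nearly singular zeros, with a sharp threshold inequality that does not need positive association. The case of curves, $m-k=1$ with $k\ge2$, is left open.

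\smallskip
\noindent\emph{AMS subject classification (2020 MSC)}: 60G60, 60K35, 60D05, 58K05.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Much is known about the local geometry of Gaussian zero sets in every codimension. The Kac--Rice formula gives their mean volume and Euler characteristic \cite{Let16}, and the barrier method shows that small components of all possible types occur with positive density \cite{GW15,LS19}. These methods do not tell whether there is anything besides the small components.

That question has been studied in codimension one. In the plane, the nodal lines of positively correlated fields are bounded \cite{Ale96}, and the zero level is critical for percolation \cite{BG17,RV20,MRV23}. In dimension $m\ge 3$, Duminil-Copin, Rivera, Rodriguez and Vanneuville \cite{DRRV23} proved that there is an unbounded nodal hypersurface, for a class of isotropic, positively correlated fields with fast decay of correlations. They also record Sarnak's conjecture that the same holds for monochromatic waves, and a result of Rivera confirming it for large $m$. Uniqueness of the unbounded hypersurface was obtained by Severo \cite{Sev24} for a class containing the Bargmann--Fock field.

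The proof in \cite{DRRV23} rests on the excursion sets $\{X\ge0\}$, the FKG inequality and planar crossing estimates. In codimension $k\ge2$ the zero set does not separate space, and none of these tools applies. There is a large numerical and theoretical literature in Physics, mostly on vortex lines and cosmic strings (see e.g.\ \cite{VV84,NC12,TD14}). We know of no published proof that a stationary Gaussian zero set of codimension $k\ge2$, with decaying correlations, has an unbounded component.

\subsection{Motivations}
Marinucci and Stecconi \cite{MS24} study the critical points of the chi-field $f_k=|Y|$, where $Y=(X_1,\dots,X_k)$ has i.i.d.\ Gaussian components. The critical set of $f_k^2$ has two parts: isolated points with positive value, and the manifold $Z=\{Y=0\}$ of absolute minima, which has dimension $m-k$. From the first part they obtain the topology of the landscape at high thresholds, where the excursion set is essentially a union of balls. For $Z$ they obtain the expected volume.

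Our purpose is to describe the bottom of the same landscape. Can one travel arbitrarily far without leaving the set of absolute minima? Equivalently, does a system of $k$ random equations in $m$ unknowns have a connected family of solutions that escapes to infinity? The question is also the local form of a natural one about random real complete intersections of large degree, and about common zeros of random eigenfunctions.

\subsection{Discussion of Main Results}
We consider the following fields.

\begin{definition}\label{def:adm}
Let $X$ be a smooth, centered, stationary Gaussian field on $\R^m$ with unit variance, covariance $K(x)=\E[X(0)X(x)]$ and spectral measure $\mu$. We say that $X$ is \emph{admissible} if $K(x)=O(|x|^{-\alpha})$ as $|x|\to\infty$ and one of the following holds:
\begin{enumerate}[(a)]
\item $X$ is isotropic and $\alpha>0$;
\item $\alpha>m$.
\end{enumerate}
Given i.i.d.\ copies $X_1,\dots,X_k$ of $X$, we write $Y=(X_1,\dots,X_k)$, $f_k=|Y|$ and $Z=\{f_k=0\}$.
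\end{definition}

No assumption is made on the sign of $K$, and in case (a) the measure $\mu$ may be singular. Examples are the Bargmann--Fock field $K(x)=e^{-|x|^2/2}$, the Cauchy fields $K(x)=(1+|x|^2)^{-\alpha/2}$, and the monochromatic wave, for which $\mu$ is the uniform measure on the unit sphere. Our first main result is the following.

\begin{thm}\label{thm:one}
Let $X$ be admissible and $1\le k\le m-2$. Then $Z$ has almost surely an unbounded connected component.

More precisely, there is $t_0>0$ such that, almost surely, the set $\{Y+h=0\}$ has an unbounded connected component for every smooth $h\colon\R^m\to\R^k$ with $\sup_x(|h(x)|+\|\dd_xh\|)\le t_0$.
\end{thm}

Taking $h$ constant, we see that all the fibers $Y^{-1}(y)$ with $|y|\le t_0$ percolate at once. Our main interest is in $k\ge2$, starting with surfaces in $\R^4$. The case $k=1$, $m=3$ contains Sarnak's conjecture in the form of \cite[Conjecture 1.10]{DRRV23}.

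Our second main result describes the unbounded component when all frequencies are present, as they are for the Bargmann--Fock and Cauchy fields.

\begin{thm}\label{thm:two}
Let $X$ be admissible and $1\le k\le m-2$. Assume that $\mu(\dd\xi)\ge\rho_0(\xi)\,\dd\xi$ for some continuous function $\rho_0>0$ on $\R^m$. Then, almost surely, $Z$ has exactly one unbounded component $Z_\infty$, and
\[
\dim H_i(Z_\infty;\Z/2)=\infty\qquad\text{for all }0<i<m-k.
\]
\end{thm}

The stability in Theorem \ref{thm:one} has the following consequence on the sphere.

\begin{cor}\label{cor:sphere}
Let $1\le k\le m-2$ and $p\in\Sp^m$. Let $Z_j\subset\Sp^m$ be the common zero set of $k$ independent Kostlan polynomials of degree $j$, with $\e_j=j^{-1/2}$, or of $k$ independent Gaussian spherical harmonics of degree $j$, with $\e_j=j^{-1}$. There is $\theta>0$ such that, for every $R>\sqrt m+1$,
\[
\liminf_{j\to\infty}\PP\big\{\text{a path in $Z_j$ joins }B(p,(\sqrt m+1)\e_j)\text{ to }\partial B(p,R\e_j)\big\}\ge\theta .
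\]
\end{cor}

\begin{remark}
The condition $m-k\ge2$ cannot be dropped: $Z$ is discrete if $k=m$, and for $(m,k)=(2,1)$ the Bargmann--Fock field has only bounded nodal lines \cite{Ale96}. We do not settle the case $m-k=1$, $k\ge2$, where simulations in $\R^3$ indicate infinite lines \cite{VV84,TD14}. Nor do we prove uniqueness for monochromatic waves, or that $Z_j$ has a single giant component.
\end{remark}

Let us explain the proof of Theorem \ref{thm:one}. The connectivity of $Z$ is not monotone in any parameter of the field. We therefore look for paths along which $|Y|<\lambda$ and which keep away from the nearly singular zeros of $Y$. For small $\lambda$, Newton's method pushes such a path onto $Z$. The nearly singular zeros form small clusters, which we call holes.

We then build a field on a large torus whose $i$-th component changes sign around the $i$-th circle, for $i\le k$, and which is locally close to a copy of $Y$. A cup product shows that its zero set contains a long path which goes around the holes. This uses $k$ directions for the equations, one to travel and one to avoid the holes, which explains the condition $m\ge k+2$. The outcome is a polynomial lower bound for connection probabilities, at every $\lambda>0$. Finally, we show that in the absence of percolation these probabilities would violate that bound at a smaller $\lambda$.

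Several ideas come from earlier work. Sheffield and Yadin \cite{SY14} forced long tricolor paths by combining a slowly varying parameter with a topological lemma. The use of explorations to prove sharpness follows \cite{DRT19}; we rely on the inequality of Schramm and Steif \cite{SS10}, which was applied to the planar Bargmann--Fock field in \cite{GV20}. Treating the long-range part of a field separately, through its small variance, is an idea of Muirhead \cite{Mui24}, and the decoupling in Section \ref{sec:holes} is a variant of \cite{Mui23}. Theorem \ref{thm:two} follows the scheme of Burton and Keane \cite{BK89}, with Cameron--Martin shifts in place of finite energy as in \cite{Sev24}.

\subsection{Plan of the paper}
Section \ref{sec:setting} contains notation and standard tools. In Section \ref{sec:holes} we show that holes are small and define the connection probabilities. Section \ref{sec:top} gives the topological lower bound, and Section \ref{sec:sharp} the sharp threshold inequality. Theorem \ref{thm:one} and Corollary \ref{cor:sphere} are proved in Section \ref{sec:first}, and Theorem \ref{thm:two} in Section \ref{sec:second}.

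\section{Setting and Background}\label{sec:setting}

\subsection{Notations}
Throughout, $X$ is admissible and $1\le k\le m-2$.
\begin{enumerate}[(i)]
\item We write $x=(x',x_m)\in\R^{m-1}\times\R$ and $Q=[-1,1]^m$. The open ball is $B(x,r)$, and $B_r=B(0,r)$.
\item Constants $c,C>0$ depend only on $k$ and on the law of $X$, and may change from line to line.
\item The $1$-jet of a map $h$ is $j^1h(x)=(h(x),\dd_xh)\in\R^k\times\R^{k\times m}$. We use the norm $|(y,A)|=|y|+\|A\|$, where $\|A\|$ is the operator norm, and set $J=j^1Y$.
\item We fix a smooth $\chi\colon\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
\end{enumerate}

Since $X$ is smooth, $\mu$ has all moments and all derivatives of $K$ are bounded. Interpolating between the $C^0$ and $C^3$ norms on unit balls, we find $\beta>0$ such that
\begin{equation}\label{eq:decay}
|\partial^aK(x)|\le C(1+|x|)^{-\beta},\qquad |a|\le2 .
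\end{equation}
As $K$ tends to zero, $Y$ is mixing, hence ergodic under every nontrivial group of translations. Moreover $(X(x),\dd_xX)$ is nondegenerate: its two parts are independent, and $\partial_vX\equiv0$ would give $K=1$ on the line $\R v$.

\subsection{Definition of the main objects}

\subsubsection{Nearly singular zeros}
For a jet $(y,A)$ let
\[
\Delta(y,A)=|y|+\min_{u\in\Sp^{k-1}}|A^Tu| .
\]
This function is $1$-Lipschitz, and $\Delta(J(x))=0$ exactly when $x$ is a singular zero of $Y$. In terms of the field $\varphi(x,u)=Y(x)^Tu$ on $\R^m\times\Sp^{k-1}$ used in \cite{MS24}, these are the critical points of $\varphi$ with value zero. For any continuous $J\colon\R^m\to\R^k\times\R^{k\times m}$, not necessarily the jet of a map, define
\[
D_J(x)=\min\Big\{1,\ \inf_{\tilde x\in\R^m}\big(\Delta(J(\tilde x))+|x-\tilde x|\big)\Big\}.
\]
Then $D_J$ is $1$-Lipschitz in $x$, and
\begin{equation}\label{eq:local}
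|D_J(x)-D_{J'}(x)|\le\sup_{|\tilde x-x|\le1}|J(\tilde x)-J'(\tilde x)| .
\end{equation}
We write $D$ for $D_{j^1Y}$. The next lemma is deterministic.

\begin{lemma}\label{lem:newton}
Let $\sigma\in(0,1]$, and let $Y,h\colon\R^m\to\R^k$ be smooth with $\sup|j^1h|\le\sigma^2/32$. There is a continuous map from
\[
N_\sigma=\{x: D(x)\ge\sigma,\ |Y(x)|\le\sigma^2/32\}
\]
to $\{Y+h=0\}$ which moves points by at most $1/4$ and fixes the zeros of $Y+h$.
\end{lemma}

\begin{proof}
Let $x_0\in N_\sigma$ and $y_0=(Y+h)(x_0)$, so that $|y_0|\le\sigma^2/16$. Solve
\[
\dot x=-A^T(AA^T)^{-1}y_0,\qquad A=\dd_x(Y+h),\qquad x(0)=x_0 .
\]
Along the solution $(Y+h)(x(\tau))=(1-\tau)y_0$. On $B(x_0,\sigma/2)$ we have $\Delta(j^1Y)\ge\sigma/2$. Thus, as long as $\tau\le1$ and the solution is in this ball, the least singular value of $A$ is at least $\sigma/2-3\sigma^2/32\ge\sigma/4$, and $|\dot x|\le\sigma/4$. The solution therefore exists up to time $1$, and $x_0\mapsto x(1)$ is the required map.
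\end{proof}

\subsubsection{Gaussian inequalities}
We recall some classical facts, see \cite{Bog98,NP12}. Let $G$ be a centered Gaussian field of class $C^1$, with Cameron--Martin space $\mathcal H$. Then
\begin{equation}\label{eq:CM}
|j^1h(x)|\le\|h\|_{\mathcal H}\,\big(\E|j^1G(x)|^2\big)^{1/2},\qquad h\in\mathcal H .
\end{equation}
Let $F$ be a bounded functional which is $\Lambda$-Lipschitz for the seminorm $\sup_U|j^1\cdot|$, where $U$ is compact. Then $F$ has a gradient $\nabla F\in\mathcal H$, which vanishes a.s.\ on $\{F=0\}$ and satisfies
\begin{equation}\label{eq:grad}
|\langle\nabla F,h\rangle|\le\Lambda\sup_U|j^1h|,\qquad h\in\mathcal H .
\end{equation}
The Poincar\'e and logarithmic Sobolev inequalities read
\begin{equation}\label{eq:LSI}
\Var F\le\E\|\nabla F\|^2,\qquad \Ent(F^2)\le2\,\E\|\nabla F\|^2 .
\end{equation}
If $G_\tau=\tau G+\sqrt{1-\tau^2}\,G'$ with $G'$ an independent copy, then
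\begin{equation}\label{eq:cov}
\Cov(F_1,F_2)=\int_0^1\E\langle\nabla F_1(G),\nabla F_2(G_\tau)\rangle\,\dd\tau .
\end{equation}

\subsubsection{Stopping sets}
Let $\omega=(\omega_b)_{b\in\Gamma}$ be a countable family of independent random elements. Each $F(\omega)\in L^2$ has an orthogonal Hoeffding decomposition $F=\sum_AF_A$ over the finite sets $A\subset\Gamma$, where $F_A$ depends only on $\omega_A$ and has mean zero in each of these variables. If $F_j=\sum_{|A|=j}F_A$, then
\begin{equation}\label{eq:hoeff}
\Var F\le\sum_jj\,\|F_j\|_2^2=\sum_b\E\Var_{\omega_b}F ,
\end{equation}
where $\Var_{\omega_b}$ is the variance in $\omega_b$ alone. The inequality is that of Efron and Stein.

Let $\mathcal E$ be a random element independent of $\omega$. A finite random set $\mathcal R\subset\Gamma$ is a \emph{stopping set} if, for every finite $B\subset\Gamma$, the event $\{\mathcal R=B\}$ depends only on $(\mathcal E,\omega_B)$. The following is the inequality of Schramm and Steif \cite{SS10}. We repeat their proof, since our variables are not Boolean.

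\begin{lemma}\label{lem:SS}
Let $\mathcal R$ be a stopping set with $\PP\{b\in\mathcal R\}\le\delta$ for all $b$. Let $I\in L^2$ be measurable with respect to $\mathcal F=\sigma(\mathcal E,\mathcal R,\omega_{\mathcal R})$. Then, for $F(\omega)\in L^2$ and $j\ge1$,
\[
|\E[F_jI]|\le\sqrt{j\delta}\;\|F_j\|_2\,\|I\|_2 .
\]
\end{lemma}

\begin{proof}
Given $\mathcal F$, the variables outside $\mathcal R$ keep their law. Regard $F_j$ as a function of them. In its Hoeffding decomposition the constant term is $\E[F_j|\mathcal F]$, and the terms of degree $j$ are the $F_A$ with $|A|=j$ and $A\cap\mathcal R=\emptyset$. Hence
\[
\E[F_j^2|\mathcal F]\ge\E[F_j|\mathcal F]^2+\sum_{|A|=j,\ A\cap\mathcal R=\emptyset}\|F_A\|_2^2 .
\]
Taking expectations,
\[
\|\E[F_j|\mathcal F]\|_2^2\le\sum_{|A|=j}\PP\{A\cap\mathcal R\ne\emptyset\}\|F_A\|_2^2\le j\delta\|F_j\|_2^2 .
\]
We conclude by the Cauchy--Schwarz inequality.
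\end{proof}

\section{A study of the nearly singular zeros}\label{sec:holes}

\subsection{The holes are small}

\begin{lemma}\label{lem:small}
For each $N\ge1$ there are $R_N,C_N$ such that, if $z_1,\dots,z_N\in\R^m$ have mutual distances at least $R_N$ and $\sigma\in(0,1]$, then
\[
\PP\Big\{\min_{\bar B(z_i,2)}\Delta(J)<\sigma\text{ for all }i\Big\}\le C_N\,\sigma^{N/2}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=1/(2m+2k)$. Outside an event of probability at most $C_N\sigma^N$, the $C^2$ norm of $Y$ on the $N$ balls is at most $\sigma^{-\kappa}$. Take a $\sigma$-net of each $\bar B(z_i,2)\times\Sp^{k-1}$, with at most $C\sigma^{-(m+k-1)}$ points. On the event considered, each net then contains a point $(x_i,u_i)$ at which
\[
V_i=\big(Y(x_i),(\dd_{x_i}Y)^Tu_i\big)\in\R^{k+m}
\]
has norm at most $C\sigma^{1-\kappa}$. For fixed net points, the $V_i$ are Gaussian with the same nondegenerate covariance. By \eqref{eq:decay}, if $R_N$ is large their joint density is bounded by a constant $C_N$. The union bound gives the exponent $N[(1-\kappa)(m+k)-(m+k-1)]=N/2$.
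\end{proof}

In particular $0$ is a.s.\ a regular value of $Y$, so $Z$ is a properly embedded submanifold of dimension $m-k$.

\begin{prop}\label{prop:holes}
There is $s\in(0,1/3]$ such that
\[
\pi(\ell):=\PP\{\text{a component of $\{D<3s\}$ meets $Q$ and has diameter}\ge\ell\}
\]
is $O(\ell^{-N})$ as $\ell\to\infty$, for every $N$.
\end{prop}

\begin{proof}
For $\sigma\in(0,1]$, let $p(L,\sigma)$ be the probability that a path in $\{D<\sigma\}$ joins $\bar B_L$ to $\partial B_{2L}$. Suppose $L\ge N(R_N+2)$. Such a path has points at distances $i(R_N+2)$, $i=1,\dots,N$, from its starting point, and each of them is within distance $1$ of $\{\Delta(J)<\sigma\}$. Round these points to a fixed lattice of covering radius $1$. There are at most $C_NL^m$ possible outcomes, so Lemma \ref{lem:small} gives
\begin{equation}\label{eq:seed}
p(L,\sigma)\le C_NL^m\sigma^{N/2}.
\end{equation}

We claim that, for $L\ge1$ and $0<\eta<\sigma$,
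\begin{equation}\label{eq:renorm}
p(10L,\sigma-\eta)\le C\,p(L,\sigma)\big(p(L,\sigma)+L^{-\beta}\eta^{-2}\big).
\end{equation}
Let $T_z$ be the infimum of $\max_\gamma D$ over the paths $\gamma$ in $\bar B(z,2L)$ from $\bar B(z,L)$ to $\partial B(z,2L)$. Set $F_z=\min\{1,(\sigma-T_z)_+/\eta\}$. By \eqref{eq:local}, $F_z$ satisfies \eqref{eq:grad} with $\Lambda=1/\eta$ and $U=U_z=\bar B(z,2L+1)$. Also $\PP\{F_z\neq0\}=p(L,\sigma)$.

Fix $L$-nets of bounded cardinality in $\partial B_{10L}$ and in $\partial B_{20L}$. On the event defining $p(10L,\sigma-\eta)$ we have $F_z=F_w=1$ for some $z$ in the first net and $w$ in the second. The sets $U_z,U_w$ are at distance at least $L$.

Evaluation of a coordinate of the jet at $x\in U_z$ is represented by an element of $\mathcal H$ whose jet on $U_w$ is $O(L^{-\beta})$, by \eqref{eq:decay}. So \eqref{eq:grad} for $F_w$ shows that $h=\nabla F_w(Y_\tau)$ satisfies $\sup_{U_z}|j^1h|\le CL^{-\beta}/\eta$. Then \eqref{eq:grad} for $F_z$ gives
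\[
|\langle\nabla F_z(Y),\nabla F_w(Y_\tau)\rangle|\le CL^{-\beta}\eta^{-2}\,1_{\{F_z(Y)\ne0\}} .
\]
By \eqref{eq:cov}, $\E[F_zF_w]\le p(L,\sigma)^2+CL^{-\beta}\eta^{-2}p(L,\sigma)$, which proves \eqref{eq:renorm}.

Now set $L_j=10^jL_0$, $\eta_j=L_j^{-\beta/4}$, $\sigma_0=2\sum_{j\ge0}\eta_j$, $\sigma_{j+1}=\sigma_j-\eta_j$ and $p_j=p(L_j,\sigma_j)$. By \eqref{eq:seed} with $N>8m/\beta$, both $\sigma_0$ and $p_0$ tend to zero as $L_0\to\infty$. By \eqref{eq:renorm},
\[
p_{j+1}\le Cp_j\big(p_j+L_j^{-\beta/2}\big).
\]
For $L_0$ large, induction gives $p_{j+1}\le p_j/2$. The factor in brackets then tends to zero, so $p_j$ decays faster than any power of $L_j$. Since $\sigma_j\ge\sigma_0/2$, we may take $3s=\sigma_0/2$.
\end{proof}

We fix this value of $s$ from now on, and call \emph{holes} the components of $\{D<3s\}$.

\subsection{Connection probabilities}
For a continuous $J=(y,A)$ define
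\begin{equation}\label{eq:g}
g_J(x)=\max\Big\{|y(x)|,\ s-D_J(x),\ \min\{D_J(x)-s,\ |x_m|\}\Big\},
\end{equation}
and let $O_\lambda(J)=\{g_J<\lambda\}$. We write $O_\lambda$ when $J=j^1Y$. These sets are open, increase with $\lambda$, and are empty for $\lambda\le0$. The bound \eqref{eq:local} holds with $g$ in place of $D$. For $\lambda\le s/2$ we have:
\begin{enumerate}[(O1)]
\item on $O_\lambda$, $|Y|<\lambda$ and $D>s/2$;
\item if $x\in O_\lambda$ and $|x_m|\ge\lambda$, then $D(x)<2s$.
\end{enumerate}
Thus a path in $O_\lambda$ follows the hyperplane $\{x_m=0\}$, and leaves it only inside a hole, in order to go around the nearly singular zeros. The law of $O_\lambda$ is invariant under horizontal translations. For integers $n\ge m$ we set
\[
\theta_n(\lambda)=\PP\{\text{a path in $O_\lambda$ joins $Q$ to }\partial B_n\}.
\]

\section{A topological lower bound}\label{sec:top}

\begin{prop}\label{prop:top}
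For every $\lambda\in(0,s/2]$ and all large $n$, we have $\theta_n(\lambda)\ge n^{-2m}$.
\end{prop}

We use the following form of the Lusternik--Schnirelmann argument.

\begin{lemma}\label{lem:LS}
Let $\mathcal I\subset\{1,\dots,m\}$, and let $(U_i)_{i\in\mathcal I}$ be an open cover of $\R^m$ by $2L\Z^m$-periodic sets. Then, for some $i\in\mathcal I$, there is a path in $U_i$ from a point $x$ to $x+2Lu$, where $u\in\Z^m$ and $u_i$ is odd. In particular this $U_i$ has an unbounded component.
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_m$ be the standard basis of $H^1(\mathbb T;\Z/2)$, where $\mathbb T=\R^m/2L\Z^m$. Let $V_i$ be the image of $U_i$ in $\mathbb T$. If there is no such path, each $a_i$ vanishes on all loops in $V_i$, so it comes from $H^1(\mathbb T,V_i;\Z/2)$. Then $\prod_{i\in\mathcal I}a_i$ comes from $H^*(\mathbb T,\bigcup V_i;\Z/2)=0$. But a product of distinct $a_i$ is not zero \cite[Section 3.2]{Hat02}. For the last claim, concatenate translates of the path.
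\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:top}]
\emph{Step 1: a twisted field.} Let $L=n^2$. Fix a smooth $\psi$ with compact support in $(-1,1)^m$ and $\sum_{v\in\Z^m}\psi(\cdot-v)^2=1$. For $u\in\Z^m$, let $M_u$ be the diagonal $k\times k$ matrix with entries $(-1)^{u_1},\dots,(-1)^{u_k}$. Take independent copies $Y^{(w)}$ of $Y$, indexed by $w\in\{0,1\}^m$. For $v=2u+w$ set $Y_v(x)=M_uY^{(w)}(x-2Lu)$; each $Y_v$ has the law of $Y$. Define
\[
\tilde Y(x)=\sum_{v\in\Z^m}\psi(x/L-v)\,Y_v(x),\qquad Y^z(x)=\sum_{v\in\Z^m}\psi(z/L-v)\,Y_v(x).
\]
Then
\begin{equation}\label{eq:twist}
\tilde Y(x+2Lu)=M_u\tilde Y(x),\qquad u\in\Z^m .
\end{equation}
In particular $|\tilde Y|$ and $\tilde D=D_{j^1\tilde Y}$ are periodic. For fixed $z$, the indices $v$ with $\psi(z/L-v)\ne0$ are distinct modulo $2$, so the corresponding $Y_v$ are independent. Hence $Y^z$ has the law of $Y$.

With probability tending to one, $|j^1Y^{(w)}|\le\sqrt n$ on $B_{CL}$ for all $w$. On this event, for $n$ large and all $z\in\Z^m\cap[0,2L]^m$,
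\begin{equation}\label{eq:close}
\sup_{B(z,n+2)}|j^1\tilde Y-j^1Y^z|\le C\,\frac nL\sqrt n\le\frac\lambda2 .
\end{equation}
By Proposition \ref{prop:holes}, with probability tending to one there is no such $z$ for which a hole of $Y^z$ meets $z+Q$ and has diameter at least $n/2$. We work on the intersection of these two events.

All the components of $\{\tilde D<2s\}$ are then bounded. Otherwise, by periodicity, a path in this set would join some $z+Q$ to $\partial B(z,n)$, and by \eqref{eq:close} it would lie in a hole of $Y^z$.

\emph{Step 2: a long path.} Define $\tilde g$ by \eqref{eq:g} with $J=j^1\tilde Y$ and with $|x_m|$ replaced by $\dist(x_m,2L\Z)$. Consider the closed periodic set
\[
\Sigma=\{\tilde D=s\}\cup\{\tilde D\ge s,\ x_m\in2L\Z\}.
\]
The function $\tilde g$ vanishes on $\Sigma\cap\{\tilde Y=0\}$. Therefore the periodic open sets
\[
U_i=\{\tilde Y_i\ne0\}\quad(1\le i\le k),\qquad U_{k+1}=\{\tilde g<\lambda/2\},\qquad U_m=\R^m\smallsetminus\Sigma
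\]
cover $\R^m$. Their indices are distinct because $k+1<m$.

We apply Lemma \ref{lem:LS}. The path it provides is not in $U_i$ with $i\le k$, since $\tilde Y_i$ would change sign along it by \eqref{eq:twist}. It is not in $U_m$ either. Indeed $U_m$ is the disjoint union of the open set $\{\tilde D<s\}$, whose components are bounded, and of the open set $\{\tilde D>s,\ x_m\notin2L\Z\}$, in which $x_m$ varies by less than $2L$ along any path. Hence $U_{k+1}$ has an unbounded component.

This component is not contained in $\{\tilde D<2s\}$, so it has a point with $\dist(x_m,2L\Z)<\lambda/2$. After translation by a period, that point lies in $z+Q$ for some $z\in\Z^m\cap[0,2L]^m$ with $z_m=0$. Follow a path in $U_{k+1}$ from it until the first visit to $\partial B(z,n)$. Along this path $\dist(x_m,2L\Z)=|x_m|$, so by \eqref{eq:close} the path lies in $O_\lambda(j^1Y^z)$. The union bound over $z$ gives $(2n^2+1)^{m-1}\theta_n(\lambda)\ge1/2$ for large $n$.
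\end{proof}

\section{A sharp threshold inequality}\label{sec:sharp}

The goal of this section is the following statement. It says that, once connections are unlikely, a small decrease of $\lambda$ makes them much more unlikely.

\begin{prop}\label{prop:sharp}
There are $c_*,\delta_*,C>0$ with the following property. Let $\lambda\le s/2$ and $\delta\in(0,\delta_*]$, and let $r\ge1/\delta$ be an integer with $\theta_r(\lambda)\le\delta$. Then, for $n=r^2$,
\[
\theta_n(\lambda-\delta^{c_*})\le\delta^{c_*}\,\theta_n(\lambda)+Cn^m\pi(r).
\]
\end{prop}

\subsection{Localization along a hyperplane}
A field with singular spectrum is not a moving average of white noise on $\R^m$. Near a hyperplane, however, an admissible field is a sum of independent localized pieces, up to an independent term of small variance. This is the reason for the last entry in \eqref{eq:g}. Set
\[
\|G\|_*=\sup_{x\in\R^m}(1+|x'|)^{m}(1+|x_m|)^{-2m-2}\,|j^1G(x)| .
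\]

\begin{lemma}\label{lem:dec}
There is $C_0\ge1$ such that the following holds for every $\e\in(0,1/2]$. There are a lattice $\Gamma=t\Z^{m-1}\times\{0\}$ with $\e^{C_0}\le t\le1$, and independent smooth centered Gaussian fields $Y^\e$ and $(G_b)_{b\in\Gamma}$, the $G_b$ being identically distributed, such that
\begin{equation}\label{eq:dec}
Y\overset{\mathrm{law}}{=}Y^\e+\sum_{b\in\Gamma}G_b(\cdot-b),\qquad\sup_x\E|j^1Y^\e(x)|^2\le\e^2,\qquad\E\|G_0\|_*^2\le\e^{-C_0}.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to treat one component. For small $t>0$ we first construct a probability measure $\nu(\dd w)$ and real functions $\phi(\xi',w)$ and $\zeta(\xi',w)$, with $\xi'\in\R^{m-1}$, such that:
\begin{itemize}
\item $\phi(\cdot,w)$ is smooth and supported in $\{|\xi'|\le2/t\}$, and $\zeta(\cdot,w)$ is smooth near the support of $\phi(\cdot,w)$;
\item on this support, the $\xi'$-derivatives of $\phi$ and $\zeta$ of orders $0,\dots,2m$ are bounded by $t^{-C}$;
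\item the image $\mu_t$ of $\phi^2\,\dd\xi'\,\nu(\dd w)$ under $(\xi',w)\mapsto\xi=(\xi',\zeta)$ satisfies $\mu_t\le\mu$ and $\mu_t(\R^m)\ge1-Ct^c$.
\end{itemize}

In case (a), $\mu$ is a mixture of the uniform measures on the spheres of radius $r$, with some mixing law $\nu_0(\dd r)$. Each hemisphere projects to the density $c_mr^{1-m}(1-|\xi'/r|^2)^{-1/2}$ on $\{|\xi'|<r\}$. Let $w=(r,\pm)$, where $r$ has law $\nu_0$ and the sign is uniform. For $t\le r\le1/t$ set
\[
\zeta=\pm\sqrt{r^2-|\xi'|^2},\qquad\phi=\frac{(2c_mr^{1-m})^{1/2}}{(1-|\xi'/r|^2)^{1/4}}\;\chi\Big(\frac{1-|\xi'/r|^2}{t}\Big),
\]
and let $\phi=0$ for the other radii. The cutoff $\chi$ removes mass $O(\sqrt t)$, and the large radii have mass $O(t)$. For the small radii, if $\mathcal N$ is a standard Gaussian vector of $\R^m$, then
\[
\mu(B_t)\le C\int e^{-|\xi|^2/(2t^2)}\mu(\dd\xi)=C\,\E K(\mathcal N/t)\le Ct^c .
\]

In case (b), $\mu$ has a uniformly H\"older density $\rho$. Choose $C'$ so that $\sqrt\rho$ varies by at most $t^m$ over distances $t^{C'}$. Let $\phi_0$ be the convolution of $(\sqrt\rho-t^m)_+1_{B_{1/t}}$ with a nonnegative mollifier of radius $t^{C'}$. Then $0\le\phi_0\le\sqrt\rho$ everywhere, and $\phi_0\ge\sqrt\rho-2t^m$ on $B_{1/t-1}$. Hence
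\[
\int(\rho-\phi_0^2)\le Ct+4t^m\int_{B_{1/t}}\sqrt\rho\le Ct .
\]
Take $w$ uniform on $[-2/t,2/t]$, $\zeta=w$ and $\phi=(4/t)^{1/2}\phi_0(\xi',w)$.

In both cases, define
\[
q(x,w)=\Big(\frac t{2\pi}\Big)^{\frac{m-1}2}\int\phi(\xi',w)\,e^{i(\xi'\cdot x'+\zeta x_m)}\,\dd\xi' .
\]
Let $G(x)=\int\operatorname{Re}q(x,w)\,W_1(\dd w)+\int\operatorname{Im}q(x,w)\,W_2(\dd w)$, where $W_1,W_2$ are independent white noises with control measure $\nu$. The support of $\phi(\cdot,w)$ lies in $(-\pi/t,\pi/t)^{m-1}$, so Parseval's identity for Fourier series gives
\[
\sum_{b\in\Gamma}q(x-b,w)\overline{q(\tilde x-b,w)}=\int\phi^2\,e^{i\xi\cdot(x-\tilde x)}\,\dd\xi' .
\]
Thus, for independent copies $G_b$ of $G$, the field $\sum_bG_b(\cdot-b)$ is stationary and its spectral measure is the symmetrization of $\mu_t$. This measure is at most $\mu$. We take the difference as the spectral measure of the independent remainder. It has mass $O(t^c)$ and, by the Cauchy--Schwarz inequality, second moment $O(t^{c/2})$.

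Integrating by parts up to $2m$ times in $\xi'$, we get
\[
|\partial_x^aq(x,w)|\le t^{-C}(1+|x_m|)^{2m}(1+|x'|)^{-2m},\qquad|a|\le m+1 .
\]
The standard deviation of $\partial^aG(x)$ obeys the same bound. Applying the Sobolev inequality on each unit cube and summing over the cubes, we obtain $\E\|G\|_*^2\le t^{-C}$. In particular the series in \eqref{eq:dec} converges a.s.\ in $C^1_{\mathrm{loc}}$. It remains to let $t$ be a large enough power of $\e$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
Let $\e=\delta^\kappa$ and $\eta=\sqrt\e$, where the small constant $\kappa>0$ is chosen in Step 3. We then take $\delta_*$ small, so that $\e$ is small and $r$ is large. Realize $Y$ as in \eqref{eq:dec}, and write $\theta=\theta_n(\lambda)\le\delta$.

\emph{Step 1: separating the large pieces.} Let $a=\e^{-C_0-1}$. By the Gaussian tail bound for seminorms,
\begin{equation}\label{eq:p}
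p:=\PP\{\|G_0\|_*>a\}\le e^{-c/\e^2}.
\end{equation}
For each $b$, take $\omega_b$ with the law of $G_0$ conditioned on $\|G_0\|_*\le a$. Take $H_b$ equal to a symbol $\emptyset$ with probability $1-p$, and otherwise distributed as $G_0$ conditioned on $\|G_0\|_*>a$. All these elements are independent of each other and of $Y^\e$. We may assume that
\[
G_b=\omega_b\ \text{ if }H_b=\emptyset,\qquad G_b=H_b\ \text{ otherwise}.
\]
Let $\varrho$ be independent and uniform on $[n/3,2n/3]$, and put $\mathcal E=(Y^\e,(H_b)_b,\varrho)$.

Set $R(x)=R_0(1+|x_m|)^{2m+2}$ and
\[
\hat J(x)=J(x)-\sum_{b:\,H_b=\emptyset}\chi\Big(\frac{|x'-b'|}{R(x)}\Big)\,j^1\omega_b(x-b).
\]
This is a continuous function of $x$. Given $\mathcal E$, the value $\hat J(x)$ depends only on the $\omega_b$ with $|x'-b'|<2R(x)$. Moreover
\[
|\hat J(x)-J(x)|\le a(1+|x_m|)^{2m+2}\sum_{|x'-b'|\ge R(x)}(1+|x'-b'|)^{-m}\le\frac{Ca\,t^{1-m}}{R_0}.
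\]
We take $R_0=\e^{-C_1}$, with a constant $C_1$ so large that $|\hat J-J|\le\eta$ everywhere. The set $\hat O=O_{\lambda-2\eta}(\hat J)\cap\bar B_n$ then satisfies
\begin{equation}\label{eq:sandwich}
O_{\lambda-3\eta}\cap\bar B_n\subset\hat O\subset O_{\lambda-\eta}.
\end{equation}

\emph{Step 2: the exploration.} Let
\[
S=\{x:\ |x_m|\le1,\ \varrho-r\le|x|\le\varrho+r\},
\]
and let $\mathcal C$ be the union of $S$ and of the components of $\hat O$ that meet $S$. Let $I$ be the indicator of the event that one of these components meets both $Q$ and $\partial B_n$.

Suppose that a path in $O_{\lambda-3\eta}$ joins $Q$ to $\partial B_n$ and misses $S$. Then it crosses the shell $\{\varrho-r\le|x|\le\varrho+r\}$ inside a hole, by (O2). Hence
\begin{equation}\label{eq:EI}
\theta_n(\lambda-3\eta)\le\E I+Cn^m\pi(r).
\end{equation}

Let $\mathcal R$ be the finite set of those $b\in\Gamma$ such that $|x'-b'|<2R(x)$ for some $x$ with $\dist(x,\mathcal C)<2$. If we change the variables $\omega_b$ with $b\notin\mathcal R$, then $\hat J$ does not change on the open $2$-neighborhood of $\mathcal C$, so $g_{\hat J}$ does not change on the open $1$-neighborhood. Therefore $\mathcal C$, $\mathcal R$ and $I$ do not change. This shows that $\mathcal R$ is a stopping set and that $I$ is a function of $(\mathcal E,\mathcal R,\omega_{\mathcal R})$.

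\emph{Step 3: each variable is rarely examined.} Let $z\in\Z^{m-1}\times\{0\}$. If $z+Q$ meets $\mathcal C$, then either $\dist(z,S)\le r$, which has probability at most $12/r$, or a path in $O_\lambda$ joins $z+Q$ to $\partial B(z,r)$. Thus
\[
\PP\{(z+Q)\cap\mathcal C\ne\emptyset\}\le13\,\delta .
\]
Let $\ell_z$ be the supremum of the diameters of the holes meeting $z+Q$, with $\ell_z=0$ if there are none.

If $b\in\mathcal R$, there is $x\in\mathcal C$ with $|x'-b'|\le CR_0(1+|x_m|)^{2m+2}$. If $|x_m|>1$, follow a path in $\hat O$ from $x$ to $S$, and stop it at its first point $x^0$ in $\{|x_m|\le1\}$. By (O2), the stopped path lies in a hole. If $|x_m|\le1$, put $x^0=x$. Choose $z$ with $x^0\in z+Q$. Then $z+Q$ meets $\mathcal C$ and $|x-x^0|\le\ell_z$, so that
\[
|z-b|\le CR_0(1+\ell_z)^{2m+2}.
\]
By the Cauchy--Schwarz inequality and Proposition \ref{prop:holes},
\[
\PP\{b\in\mathcal R\}\le\sum_z\sqrt{13\delta}\;\PP\big\{CR_0(1+\ell_z)^{2m+2}\ge|z-b|\big\}^{1/2}\le CR_0^{m-1}\sqrt\delta .
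\]
We fix $\kappa$ so small that the right-hand side is at most $\e^6$ for small $\delta$.

\emph{Step 4: a Lipschitz majorant of $I$.} Let $T$ be the infimum of $\max_\gamma g_J$ over the paths $\gamma$ in $\bar B_n$ from $Q$ to $\partial B_n$. Set
\[
F=\min\{1,(\lambda-T)_+/\eta\}.
\]
Then $\PP\{F\ne0\}=\theta$. By \eqref{eq:sandwich}, $F=1$ whenever $I=1$. So
\[
\E I=\E[FI],\qquad\|I\|_2^2\le\|F\|_2^2\le\theta .
\]
The functional $F$ is $\eta^{-1}$-Lipschitz with respect to $J$ on $\bar B_{n+1}$. Let $\nabla_\e F$ and $\nabla_bF$ be its gradients with respect to $Y^\e$ and $G_b$. A Cameron--Martin shift of norm one of the whole family $(G_b)$ shifts $Y$ by an element of norm at most one. Hence \eqref{eq:CM} and \eqref{eq:grad} give
\begin{equation}\label{eq:energy}
\E\|\nabla_\e F\|^2\le\frac{\e^2\theta}{\eta^2},\qquad\sum_b\E\|\nabla_bF\|^2\le\frac{C\theta}{\eta^2}.
\end{equation}

We show that $F$ is close to $\bar F=\E[F|\omega]$. Freeze all variables except $(\omega_b,H_b)$, and let $f(G_b)$ be $F$ minus its mean in $G_b$. Let $A=\{\|G_b\|_*>a\}$. Then
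\[
\E\Var_{H_b}f\le\E\big(f(G_b)-f(\omega_b)\big)^2\le2\,\E[f^21_A]+\frac{2p}{1-p}\,\E f^2 .
\]
If $p=0$ this vanishes. Otherwise, apply the entropy inequality $\E[f^2V]\le\Ent(f^2)+\E f^2\,\log\E e^V$ with $V=\log(1/p)1_A$, for which $\E e^V\le2$. Together with \eqref{eq:LSI} it gives
\[
\log(1/p)\,\E[f^21_A]\le3\,\E\|\nabla f\|^2 .
\]
By \eqref{eq:p} and \eqref{eq:LSI}, it follows that $\E\Var_{H_b}F\le C\e^2\,\E\|\nabla_bF\|^2$. We now apply the Efron--Stein inequality conditionally on $\omega$, and use \eqref{eq:energy}:
\begin{equation}\label{eq:stiff}
\|F-\bar F\|_2^2\le\E\Var_{Y^\e}F+\sum_b\E\Var_{H_b}F\le\frac{C\e^2\theta}{\eta^2}=C\e\theta .
\end{equation}

\emph{Step 5: conclusion.} Let $\bar F=\sum_j\bar F_j$ be the Hoeffding decomposition in $\omega$. By \eqref{eq:hoeff}, Jensen's inequality, \eqref{eq:LSI} and \eqref{eq:energy},
\[
\sum_jj\,\|\bar F_j\|_2^2=\sum_b\E\Var_{\omega_b}\bar F\le\sum_b\E\Var_{(\omega_b,H_b)}F\le\frac{C\theta}{\eta^2}.
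\]
So the part of $\bar F$ of degree larger than $\e^{-2}$ has squared norm at most $C\e\theta$. For the low degrees, Lemma \ref{lem:SS} and Step 3 give
\[
\sum_{1\le j\le\e^{-2}}|\E[\bar F_jI]|\le\e^3\sqrt\theta\sum_{1\le j\le\e^{-2}}\sqrt j\,\|\bar F_j\|_2\le\e\theta .
\]
The term of degree zero contributes $\E F\,\E I\le\theta^2\le\delta\theta$. Adding these bounds to the one coming from \eqref{eq:stiff}, we obtain
\[
\E I=\E[FI]\le(\delta+\e+C\sqrt\e)\,\theta\le C\sqrt\e\,\theta .
\]
In view of \eqref{eq:EI}, the proposition holds with $c_*=\kappa/4$. \qed

\section{The First Main Result: Existence}\label{sec:first}

\begin{prop}\label{prop:perc}
For every $\lambda\in(0,s/2]$, we have $\inf_n\theta_n(\lambda)>0$.
\end{prop}

\begin{proof}
Let $N=4m+2$ and $N'=\lceil N/c_*\rceil$. The hypothesis of Proposition \ref{prop:sharp} is preserved when the level decreases, so we may apply it $N'$ times with the same $r$ and $\delta$. Since $\pi$ decays faster than any power, we obtain the following for all small $\delta$ and all $\lambda'\le s/2$:
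\begin{equation}\label{eq:iter}
r\ge1/\delta,\quad\theta_r(\lambda')\le\delta\quad\Longrightarrow\quad\theta_{r^2}(\lambda'-N'\delta^{c_*})\le2\delta^N .
\end{equation}

Suppose that $\theta_n(\lambda)\to0$. Take $\delta_0$ small, and an integer $r_0\ge1/\delta_0$ with $\theta_{r_0}(\lambda)\le\delta_0$. Set $\lambda_0=\lambda$ and
\[
r_j=r_0^{2^j},\qquad\delta_j=\max\{\delta_0^{3^j},1/r_j\},\qquad\lambda_{j+1}=\lambda_j-N'\delta_j^{c_*}.
\]
Since $\delta_j\le\delta_0^{2^j}$, we have $\lambda_j\ge\lambda/2$ for all $j$ if $\delta_0$ is small enough. By \eqref{eq:iter} and induction,
\[
\theta_{r_{j+1}}(\lambda_{j+1})\le2\delta_j^N\le\delta_j^3\le\delta_{j+1}.
\]
For large $j$ we have $\delta_j=1/r_j$. With $n=r_{j+1}$, this gives $\theta_n(\lambda/2)\le2n^{-2m-1}$, contradicting Proposition \ref{prop:top}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $t_0=s^2/128$. By Proposition \ref{prop:perc}, with positive probability $O_{t_0/2}$ contains a path from $Q$ to $\partial B_n$ for every $n$. The compact set $Q\cap\{g_J\le t_0/2\}$ is covered by finitely many components of the open set $O_{t_0}$, so one of them is then unbounded. By ergodicity under horizontal translations, $O_{t_0}$ has almost surely an unbounded component.

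By (O1), this component is contained in the set $N_{s/2}$ of Lemma \ref{lem:newton}. For every $h$ with $\sup|j^1h|\le t_0$, its image under the map of that lemma is an unbounded connected subset of $\{Y+h=0\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
Normalize the $k$ functions defining $Z_j$ to have unit variance, and compose them with $x\mapsto\exp_p(\e_jx)$. The resulting maps $Y_j$ converge in law in $C^1_{\mathrm{loc}}(\R^m,\R^k)$ to $Y$, where $X$ is the Bargmann--Fock field or the monochromatic wave (see e.g.\ \cite{NS16,LS19}). The event defining $\theta_n(t_0)$ is open in this topology. So the lower limit of its probability for $Y_j$ is at least $\theta=\inf_n\theta_n(t_0)>0$. Take $n>R+1$, and apply Lemma \ref{lem:newton} to $Y_j$ with $h=0$ and $\sigma=s/2$.
\end{proof}

\section{The Second Main Result: Uniqueness and Betti numbers}\label{sec:second}

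In this section we assume the hypotheses of Theorem \ref{thm:two}, and write $d=m-k\ge2$. A zero set is closed in $\R^m$, so a subset of it is unbounded exactly when it is not relatively compact in it. The properties considered below are therefore invariant under diffeomorphisms.

\subsection{Local modifications}
An analytic field cannot be changed in a ball only. The next lemma shows that its zero set can, up to diffeomorphism.

\begin{lemma}\label{lem:modify}
Let $\mathcal P$ be a property of manifolds, invariant under diffeomorphisms, which $Z$ has almost surely. Then, almost surely, $\{Y+h=0\}$ has the property $\mathcal P$ for every $h\in C_c^\infty(\R^m,\R^k)$ such that $0$ is a regular value of $Y+h$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be a countable dense subset of the Schwartz space, made of maps with compactly supported Fourier transform. Since $\mu\ge\rho_0\,\dd\xi$, these maps belong to the Cameron--Martin space of $Y$. Hence, almost surely, $\{Y+h'=0\}$ has the property $\mathcal P$ for all $h'\in\mathcal D$.

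By Lemma \ref{lem:small} with $N=1$ and the Borel--Cantelli lemma, almost surely
\[
\inf_x\,(1+|x|)^{2m+2}\,\Delta(J(x))>0 .
\]
The same then holds for $Y+h$, for every $h$ as in the statement. We can thus choose $h'\in\mathcal D$ with $|j^1(h'-h)|\le\frac12\Delta(j^1(Y+h))$ everywhere.

For $\tau\in[0,1]$, let $Y^\tau=Y+h+\tau(h'-h)$. At a zero of $Y^\tau$, the least singular value of $A=\dd_xY^\tau$ is positive and at least $|h'-h|$. The equation $\dot x=-A^T(AA^T)^{-1}(h'-h)(x)$ preserves the condition $Y^\tau(x)=0$, and under this condition $|\dot x|\le1$. Its flow is therefore a diffeomorphism from $\{Y+h=0\}$ to $\{Y+h'=0\}$.
\end{proof}

The next lemma is deterministic, and uses again that $d\ge2$.

\begin{lemma}\label{lem:join}
Let $0$ be a regular value of a smooth map $Y\colon\R^m\to\R^k$, with zero set $Z$. Let $B$ be an open ball whose boundary meets $Z$ and is transverse to it. Let $P_1,\dots,P_N$ be the components of $Z\smallsetminus B$ that meet $\partial B$, and let $0<i<d$.

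There is $h\in C_c^\infty(B,\R^k)$ such that $0$ is a regular value of $Y+h$, and a single component of $\{Y+h=0\}$ contains $P_1,\dots,P_N$ and a copy of $\Sp^i\times\Sp^{d-i}$ with a small open disc removed.
\end{lemma}

\begin{proof}
The product $\Sp^i\times\Sp^{d-i}$ is a regular zero set in $\R^{d+1}$, hence also in $\R^{d+1}\times\R^{k-1}$. Place a small copy $M$ of it in $B$, as the regular zero set of a map $Y_0$ to $\R^k$. Let $P_0$ be $M$ with a small open disc removed. The set $B\smallsetminus P_0$ is connected.

Each of $P_0,\dots,P_N$ has a nonempty boundary, of dimension $d-1\ge1$. Since $m\ge3$, we can choose pairwise disjoint embedded arcs $\gamma_0,\dots,\gamma_{N-1}$, where $\gamma_j$ joins $\partial P_j$ to $\partial P_{j+1}$ and has its interior in $B\smallsetminus P_0$. We choose each arc to lie in $Z$ near its endpoints on $\partial B$, and $\gamma_0$ to lie in $M$ near its endpoint on $\partial P_0$.

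Prolong each arc slightly inside these zero sets, and take tubular coordinates $(\tau,v)\in\R\times\R^{m-1}$ around it. Near an endpoint, the given map ($Y$ or $Y_0$) vanishes on $\{v=0\}$. So it has the form $A(\tau,v)v$, where $A$ is a smooth $k\times(m-1)$ matrix of rank $k$. Since $k<m-1$, the set of such matrices is connected. We can therefore extend $A$ to a neighborhood of the whole arc, keeping the rank equal to $k$.

We have defined a smooth map near the closed set
\[
\mathcal A=(\R^m\smallsetminus B)\cup P_0\cup\gamma_0\cup\dots\cup\gamma_{N-1}.
\]
It equals $Y$ near $\R^m\smallsetminus B$, vanishes on $P_0$ and on the arcs, and is a submersion at its zeros in $\mathcal A$. Extend it smoothly to $\R^m$. By the transversality extension theorem \cite[Chapter 2, \S3]{GP74}, a modification away from $\mathcal A$ makes $0$ a regular value. The resulting map is $Y+h$.
\end{proof}

\subsection{The number of ends}
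Call a compact connected subset $\mathcal K$ of a component $Z_0$ a \emph{branching set} if $Z_0\smallsetminus\mathcal K$ has at least three unbounded components. Recall two facts about a connected manifold. Every compact subset lies in a connected compact one. If $\mathcal K\subset\mathcal K'$ are compact, the complement of $\mathcal K'$ has finitely many unbounded components, and each unbounded component of the complement of $\mathcal K$ contains one of them.

\begin{lemma}\label{lem:ends}
Almost surely, $Z$ has no branching set.
\end{lemma}

\begin{proof}
Otherwise, for some $r$, the ball $B_r$ contains a branching set with positive probability. By the ergodic theorem for the lattice $3r\Z^m$, almost surely $B_R$ contains at least $cR^m$ disjoint branching sets for all large $R$. Let $E$ be the set of unbounded components of $Z\smallsetminus\bar B_R$ whose closure meets $\partial B_R$.

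We first show that $\#E\ge cR^m/2$. Consider the chosen branching sets $\mathcal K_i$ lying in one component $Z_0$, and fix $e_0\in E$ contained in $Z_0$. Let $E_i$ be the set of those $e\in E$, $e\subset Z_0$, which $\mathcal K_i$ separates from $e_0$. Its elements lie in at least two different components of $Z_0\smallsetminus\mathcal K_i$.

For $i\ne j$, let $U_i$ be the component of $Z_0\smallsetminus\mathcal K_i$ containing $\mathcal K_j$, and define $U_j$ symmetrically. The set $Z_0\smallsetminus U_i$ is connected, contains $\mathcal K_i$ and misses $\mathcal K_j$. Hence $U_i\cup U_j=Z_0$. If $e_0\subset U_i\cap U_j$, then $E_i\cap E_j=\emptyset$. If $e_0\not\subset U_i$, then all the elements of $E_j$ lie in $U_i$, so $E_j\subsetneq E_i$; the remaining case is symmetric. The sets $E_i$ are thus nonempty, distinct, and pairwise nested or disjoint. Such a family of subsets of $E$ has at most $2\#E$ members, which proves the lower bound.

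On the other hand, with probability tending to one, $|J|\le\log R$ on $B_{2R}$ and all holes meeting $B_{2R}$ have diameter less than $\sqrt R$. Each $e\in E$ crosses the shell $\{R+2\le|x|\le R+2+\sqrt R\}$, so it has a point $x_e$ in the shell with $D(x_e)\ge3s$. Suppose that $|x_e-x_{e'}|\le s^2/(32\log R)$. Then the segment from $x_e$ to $x_{e'}$ lies in $N_s$. Lemma \ref{lem:newton} turns it into a path in $Z\smallsetminus\bar B_R$ with the same endpoints, so $e=e'$. Comparing volumes, we get $\#E\le CR^{m-1/2}(\log R)^m$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
By ergodicity, the number of unbounded components of $Z$ is almost surely a constant, possibly infinite. It is at least one by Theorem \ref{thm:one}. By Sard's theorem, $\partial B_R$ is transverse to $Z$ for almost every $R$; we only use such balls.

Suppose that there are at least three unbounded components, and take a ball meeting three of them. Then at least three of the pieces $P_j$ in Lemma \ref{lem:join} are unbounded. The zero set of $Y+h$ therefore has a branching set. This contradicts Lemmas \ref{lem:modify} and \ref{lem:ends}.

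Suppose that there are exactly two, and take a ball meeting both. Every unbounded component of $\{Y+h=0\}$ then contains one of the pieces $P_j$, so there is only one such component. This contradicts Lemma \ref{lem:modify}, applied to the property of having exactly two noncompact components. Uniqueness follows.

Finally, let $0<i<d$. By Lemmas \ref{lem:modify} and \ref{lem:join}, with positive probability $Z_\infty$ contains a copy of $\Sp^i\times\Sp^{d-i}$ with a disc removed. For some $r$, such a copy lies in $B_r$ with positive probability. By the ergodic theorem, $Z_\infty$ contains almost surely infinitely many disjoint copies. Each copy contains an $i$-sphere and a $(d-i)$-sphere which meet transversally at one point. By the intersection pairing modulo $2$, these $i$-spheres are linearly independent in $H_i(Z_\infty;\Z/2)$. \qed

\end{document}
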